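# A nearly quadratic lower bound for parallel deterministic derivative-free methods in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods which minimize a convex 1-Lipschitz function over the unit ball of $\mathbb R^n$ from exact function values, $T$ of which can be computed in each round. For large $n$, $T$ polynomial in $n$ and accuracy $\varepsilon\le 1/13$, we prove that the least possible worst-case number of rounds is $n\min\{\varepsilon^{-2},\,n\ln(1/\varepsilon)\}$ up to factors polylogarithmic in $n$. In particular, accuracy $n^{-1/2}$ requires nearly $n^2$ rounds, and polynomially many processors gain at most a polylogarithmic factor over a single one. Either subgradients or randomization reduce the number of rounds by a factor of nearly $n$. The nearly quadratic bound holds already for finding one descent direction of a convex piecewise linear function. We also show that a finite-difference formula with a fixed stencil needs exponentially many points to approximate subgradients of all such functions to a small constant accuracy.

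**Keywords:** nonsmooth optimization, derivative-free methods, finite differences, parallel complexity, lower bounds.

**Mathematics Subject Classification:** 90C56, 90C25, 90C60, 65K05.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in B, \tag{1}$$

where $B$ is the closed Euclidean unit ball of $\mathbb R^n$, the function $f$ is convex with Lipschitz constant 1, and only values of $f$ are available. Deterministic methods for such problems include direct search methods [1, 11], the discrete gradient method [6] and the secant method of Bagirov and Ganjehlou [5]. In the implementation of the latter, each subgradient is replaced by finite differences along a staircase of $n+1$ points.

All points of such a stencil can be evaluated simultaneously. If the gradient has a known Lipschitz constant, one round of evaluations therefore does the work of one gradient. For a class of nonsmooth functions which includes the convex piecewise linear ones, the staircase also yields a subgradient in the limit [5, Proposition 13]. However, how small its parameters must be depends on the function. Other constructions of subgradients from directional derivatives are given in [3, 14]. This raises a question. Can a larger stencil, perhaps with many scales, or any other deterministic use of parallel evaluations, guarantee the iteration count of a method that has subgradients?

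The sequential complexity of Problem (1) is understood up to logarithms. Accuracy $\varepsilon$ is attained with $O(\min\{\varepsilon^{-2},n\ln(1/\varepsilon)\})$ subgradients [17], or with $O(n^2\ln n\,\ln(1/\varepsilon))$ function values by the method of Protasov [20]. Kerger [13] recently proved that deterministic methods need nearly $n^2$ values at accuracy of order $n^{-1/2}$. Randomized methods are treated in [21]. These lower bounds count evaluations, so they say nothing about rounds once $n^2$ values can be computed at a time.

Lower bounds on rounds go back to Nemirovski [16] and were developed in [7, 10, 12]. They allow subgradients, and the later ones also allow randomization. For Problem (1) with polynomially many evaluations per round, the strongest of them reaches nearly $\sqrt n$ rounds [10].

We answer the question in the negative. Let $D(n,T,\varepsilon)$ be the least number of rounds in which a deterministic method with $T$ values per round guarantees accuracy $\varepsilon$. Assume that

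$$n\ge3,\qquad \ln(nT)\le n/2500,\qquad 0<\varepsilon\le 1/13. \tag{2}$$

These conditions require $n$ to be large, and their constants have not been optimized. With $N=n\min\{\varepsilon^{-2},n\ln(1/\varepsilon)\}$ and absolute constants $c,C>0$, we prove that

$$\frac{cN}{\ln^3(nT)}\ \le\ D(n,T,\varepsilon)\ \le\ D(n,1,\varepsilon)\ \le\ CN\ln n. \tag{3}$$

The first inequality is the main result. The last one relies on [20] at high accuracy. For polynomial $T$ and up to logarithms, each subgradient that a first-order method would use thus costs $n$ consecutive rounds, and these costs cannot be overlapped.

The proof constructs a resisting oracle. Like the classical one [17], it fixes orthogonal directions one after another. Like the argument of Bárány and Füredi [9], it exploits how little a deterministic method can learn about a convex body. The main step is to answer a whole batch so that every evaluated point keeps a large set of possible subgradients. A batch reduces the guaranteed Gaussian measure of these sets only by the factor $3T$, however its points are arranged. For this step we adapt the variational method for prescribing measures of cells [4, 18].

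Section 2 fixes the model and recalls two facts about Gaussian measures. Cells are introduced in Section 3, and the resisting oracle is described in Section 4. Lower bounds for descent directions and for minimization are proved in Sections 5 and 6. Section 7 treats the approximation of subgradients and completes the proof of (3). Section 8 contains final comments.

## 2 Preliminaries

Let $\mathcal F_n$ be the set of convex functions $f:\mathbb R^n\to\mathbb R$ with $|f(x)-f(y)|\le\|x-y\|$ for all $x,y$. We write $f_*=\min_{x\in B}f(x)$, and $\partial f(x)$ is the subdifferential of $f$ at $x$. For a finite set $V\subset\mathbb R^n$ put

$$f_V(x)=\max_{v\in V}\langle v,x\rangle,\qquad f_\emptyset=-\infty .$$

If $\emptyset\ne V\subset B$, then $f_V\in\mathcal F_n$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1** *A method of width $T$ and depth $R$ works in $R$ rounds. In each round it selects at most $T$ points of $\mathbb R^n$ and receives the values of $f$ at these points. At the end it returns a point $\hat x\in B$. The selected points and $\hat x$ are arbitrary deterministic functions of the real numbers received earlier. The number $D(n,T,\varepsilon)$ is the least depth of a method of width $T$ such that $f(\hat x)\le f_*+\varepsilon$ for all $f\in\mathcal F_n$.*

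There is no restriction on arithmetic, on memory or on the distances between the points.

For a subspace $E\subseteq\mathbb R^n$ let $\gamma_E$ be the standard Gaussian measure on $E$, regarded as a measure on $\mathbb R^n$. If $K\subseteq E$ is closed and $\gamma_E(K)>0$, then $\int\exp(\operatorname{dist}(y,K)^2/4)\,d\gamma_E(y)\le1/\gamma_E(K)$ (see [8, Theorem 8.1]). Hence

$$\gamma_E\{y:\operatorname{dist}(y,K)\ge t\}\le \frac{e^{-t^2/4}}{\gamma_E(K)},\qquad t>0. \tag{4}$$

If $Q=-Q$ is a closed convex set and $E'\subseteq E$ is a subspace, then

$$\gamma_{E'}(Q)\ge\gamma_E(Q). \tag{5}$$

Indeed, the function $z\mapsto\gamma_{E'}(Q-z)$ on $E\cap (E')^\perp$ is even. It is log-concave because marginals of log-concave functions are log-concave [19]. It is therefore largest at $z=0$, and its Gaussian mean is $\gamma_E(Q)$.

## 3 Cells

In this section $E$ is a fixed nonzero subspace. For a finite set $A\subset\mathbb R^n$ define

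$$G_A(y)=\max\{1,f_A(y)\},\qquad Q_A=\{y\in\mathbb R^n:\ |\langle a,y\rangle|\le1\ \text{ for all } a\in A\}.$$

**Definition 2** *The cell of a vector $a\in A$ is the closed convex set*

$$K_A(a)=\{y\in E:\ \langle a,y\rangle=G_A(y)\}.$$

**Remark 1** For any $y\in E$, the vector $w=y/G_A(y)$ satisfies $\langle w,a\rangle\le1$ for all $a\in A$, with equality if $y\in K_A(a)$. Think of $A$ as a set of points at which a positively homogeneous convex function is known to equal 1. Up to scaling, the points of $K_A(a)$ are then possible subgradients at $a$.

The next proposition shows that a batch of new directions can be given cells of a prescribed size at a small cost to the existing cells.

**Proposition 1** *Let $U\subset E$ be a finite set of unit vectors, and let $\mu>0$ satisfy $\mu|U|\le1/8$. There exist numbers $t_u>0$, $u\in U$, such that the set $A'=A\cup\{t_uu:u\in U\}$ satisfies*

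$$\gamma_E\big(K_{A'}(t_uu)\big)\ge\mu\quad\text{for all }u\in U, \tag{6}$$

$$\gamma_E\{y:\ G_{A'}(y)>G_A(y)\}\le\mu|U|. \tag{7}$$

**Proof:** We may assume that $U\neq\emptyset$. For $s\in\mathbb R^U$ put

$$H_s(y)=\max\Big\{G_A(y),\ \max_{u\in U}e^{s_u}\langle u,y\rangle\Big\},\qquad \psi(s)=\int\ln H_s\,d\gamma_E-\mu\sum_{u\in U}s_u .$$

We have $0\le\ln H_s\le H_s$ and $|\ln H_s-\ln H_{s'}|\le\max_u|s_u-s'_u|$. Thus $\psi$ is finite and continuous.

Let $\sigma=\max\{0,\max_us_u\}$. On the half-space $\langle u,y\rangle\ge1$, whose measure exceeds $1/7$, we have $\ln H_s\ge s_u$. Therefore

$$\psi(s)\ge\frac\sigma7-\frac\sigma8+\mu\sum_{u\in U}\max\{0,-s_u\}.$$

The right-hand side tends to infinity with $\|s\|$, so $\psi$ has a minimizer $s$. Put $t_u=e^{s_u}$. Then $H_s=G_{A'}$.

Increase one coordinate $s_u$ by $\xi>0$. The difference quotient of $\ln H_s(y)$ lies in $[0,1]$. It equals 1 on $K_{A'}(t_uu)$ and tends to 0 elsewhere in $E$ as $\xi\downarrow0$. Minimality and dominated convergence give $\gamma_E(K_{A'}(t_uu))-\mu\ge0$, which is (6).

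Next decrease all coordinates of $s$ by $\xi$. The difference quotient lies in $[-1,0]$. It tends to $-1$ where $H_s>G_A$ and vanishes elsewhere. Hence $-\gamma_E\{H_s>G_A\}+\mu|U|\ge0$, which is (7). □

**Corollary 1** *In Proposition 1,*

$$\gamma_E(K_{A'}(a))\ge\gamma_E(K_A(a))-\mu|U|\quad\text{for all }a\in A,\qquad \gamma_E(Q_{A'})\ge\gamma_E(Q_A)-2\mu|U|.$$

**Proof:** Let $Z$ be the set in (7). Then $K_A(a)\setminus K_{A'}(a)\subseteq Z$ and $Q_A\setminus Q_{A'}\subseteq Z\cup(-Z)$. □

**Remark 2** These estimates do not depend on the angles between the vectors. They apply in particular to stencils with arbitrarily small steps and arbitrarily many scales.

## 4 A resisting oracle

Let $n\ge3$, $\lambda=\sqrt n/50$ and $M=1.2\sqrt n$. Let $T,m,k$ be positive integers such that

$$m\ln(3T)\le\lambda^2,\qquad k\ln(nT)\le\lambda^2. \tag{8}$$

Both logarithms exceed 1, so $n\ge2500$ and

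$$m,k\le n/2500,\qquad nT\le e^{\lambda^2},\qquad\lambda\ge2. \tag{9}$$

Put $\mu_i=e^{-3\lambda^2}(3T)^{-i}$ for $i\ge0$. Then

$$T\mu_1\le\frac18,\qquad\mu_m\ge e^{-4\lambda^2},\qquad T\sum_{l>i}\mu_l=\frac{T\mu_i}{3T-1}\le\frac{\mu_i}2. \tag{10}$$

The oracle answers a given method of width $T$ in $k$ stages of $m$ rounds each. Stage $j$ takes place in a subspace $E_j$ of dimension $n-j+1$. We write $P_j$ for the orthogonal projection onto $E_j$ and $\gamma_j=\gamma_{E_j}$. During stage $j$ all cells are taken in $E_j$. A point that is requested again is treated as a new request.

**Algorithm 1** The resisting oracle.

*Step 1.* Set $E_1=\mathbb R^n$, $A=V=\emptyset$ and $j=1$.

*Step 2.* Set $A_j=\emptyset$. For $i=1,\dots,m$ do the following. Let $X$ be the set of points requested in the next round, and let

$$U=\{P_jx/\|P_jx\|:\ x\in X,\ P_jx\ne0\}.$$

Apply Proposition 1 to $E_j,A,U,\mu_i$, and add the vectors $t_uu$ to both $A$ and $A_j$. For $x\in X$ with $P_jx\neq0$, write $P_jx=\beta(x)a(x)$, where $a(x)$ is one of these vectors and $\beta(x)>0$. If $P_jx=0$, put $\beta(x)=0$. Return the answers

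$$\varphi(x)=\max\{\beta(x)/M,\ f_V(x)\},\qquad x\in X. \tag{11}$$

*Step 3.* Define

$$\Phi_j(\theta)=\sum_{l<j}\ \sum_{y\in Y_l}\exp\Big(-\frac1k\big\langle y,\ \theta^{l+1}+\dots+\theta^{j-1}+\theta\big\rangle\Big),$$

where empty sums are zero. Select $\theta^j\in E_j$ such that

$$\theta^j\in Q_A,\qquad 0.9\sqrt n\le\|\theta^j\|\le1.1\sqrt n,\qquad \operatorname{dist}(\theta^j,K_A(a))\le5\lambda\ \text{ for all }a\in A_j, \tag{12}$$

$$\Phi_j(\theta^j)\le\Big(1-\frac1{2k}\Big)^{-1}\int\Phi_j\,d\gamma_j. \tag{13}$$

*Step 4.* For $a\in A_j$ let $y(a)$ be the point of $K_A(a)$ nearest to $\theta^j$. Put

$$Y_j=\{\theta^j\}\cup\{y(a):a\in A_j\},\qquad V_j=\Big\{\frac{y}{M\,G_A(y)}:\ y\in Y_j\Big\},$$

and add $V_j$ to $V$.

*Step 5.* If $j=k$, stop. Otherwise set $E_{j+1}=\{y\in E_j:\langle y,\theta^j\rangle=0\}$, increase $j$ by one and go to Step 2.

**Remark 3** Step 2 reports values without choosing the new linear pieces that will produce them. These pieces are chosen in Step 4, and they all point nearly in the direction $\theta^j$. After that the cells of the stage need no further protection, so the next stage starts again from $\mu_1$. This is why the numbers $m$ and $k$ multiply. Condition (13) is the usual exponential potential from the method of conditional expectations [2]. It prevents later directions from cancelling $\theta^j$.

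**Proposition 2** *Assume that the stages before stage $j$ have been completed. At the end of Step 2 of stage $j$:*

*(i) $\gamma_j(K_A(a))\ge\frac12e^{-4\lambda^2}$ for all $a\in A_j$;*

*(ii) $\gamma_j(Q_A)\ge1-je^{-3\lambda^2}\ge1-e^{-2\lambda^2}$;*

*(iii) $\|P_ja\|\le1/\lambda$ for all $a\in A$.*

**Proof:** (i) A vector added in round $i$ of the stage receives a cell of measure at least $\mu_i$. By Corollary 1 and (10), the remaining rounds of the stage remove at most $\mu_i/2$. At least $\mu_m/2$ remains.

(ii) Initially $Q_A=\mathbb R^n$. By Corollary 1 and (10), one stage decreases the measure of $Q_A$ by at most $2T\sum_{i\ge1}\mu_i\le\mu_0=e^{-3\lambda^2}$. By (5), passing to the next subspace does not decrease it. The last inequality holds because $j\le n\le e^{\lambda^2}$.

(iii) Suppose that $\|P_ja\|>1/\lambda$, and let $\zeta$ be a standard normal variable. Then

$$1-\gamma_j(Q_A)\ge\gamma_j\{y:|\langle a,y\rangle|>1\}\ge\Pr\{\lambda\le|\zeta|\le2\lambda\}\ge\frac{2\lambda}{\sqrt{2\pi}}e^{-2\lambda^2}>e^{-2\lambda^2}.$$

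This contradicts (ii). □

**Proposition 3** *Step 3 can be carried out in every stage. Moreover, in Step 4 each $y\in Y_j$ satisfies*

$$\|y-\theta^j\|\le5\lambda=0.1\sqrt n,\qquad 1\le G_A(y)\le6, \tag{14}$$

*and $V_j\subset B\cap E_j$.*

**Proof:** We argue by induction on $j$. Draw $\theta$ from $\gamma_j$. The variable $\|\theta\|^2$ has mean $\dim E_j\in[0.99n,n]$ and variance at most $2n$. By Chebyshev's inequality, the second condition in (12) fails with probability at most $2n/(0.18n)^2\le62/n$.

We have $|A_j|\le mT$. By Proposition 2, (4) and (9), the first or the third condition fails with probability at most

$$e^{-2\lambda^2}+2mT\,e^{4\lambda^2-25\lambda^2/4}\le3mT\,e^{-2\lambda^2}\le\frac{3mT}{(nT)^2}\le\frac1n .$$

Thus (12) holds on a set of measure at least $1-63/n\ge1-1/(2k)$. Since $\Phi_j\ge0$, inequality (13) cannot fail everywhere on this set. So $\theta^j$ exists.

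The first inequality in (14) follows from (12). By Proposition 2(iii), $G_A$ has Lipschitz constant $1/\lambda$ on $E_j$. Since $G_A(\theta^j)=1$, we get $G_A(y)\le6$. Finally, $\|y\|\le1.2\sqrt n=M$ and $G_A(y)\ge1$, so $V_j\subset B$. □

**Proposition 4** *Let $V=V_1\cup\dots\cup V_k$ be the final set. Every answer given by Algorithm 1 satisfies $\varphi(x)=f_V(x)\ge0$.*

**Proof:** Let $x$ be requested in stage $j$. Take $v\in V_l$ with $l\ge j$. Since $v\in E_l\subseteq E_j$, we have $\langle v,x\rangle=\langle v,P_jx\rangle$. If $P_jx=0$, this equals $0=\beta(x)/M$.

If $P_jx\neq0$, then $a(x)$ belongs to $A$ in Step 4 of stage $l$, because nothing is ever removed from $A$. By Remark 1,

$$\langle v,x\rangle=\beta(x)\langle v,a(x)\rangle\le\beta(x)/M .$$

Equality holds for the vector of $V_j$ obtained from $y(a(x))$.

In both cases the maximum of $\langle v,x\rangle$ over $V_j\cup\dots\cup V_k$ is $\beta(x)/M\ge0$. The maximum over $V_1\cup\dots\cup V_{j-1}$ is the second term in (11). □

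## 5 Computation of a descent direction

The value $f_V(x)$ is also the derivative of $f_V$ at the origin in the direction $x$. Proposition 4 therefore says that the method has not found a descent direction at the origin. We now prove that there is one, with a definite rate of decrease.

**Theorem 1** *Let $n\ge3$, and let the positive integers $T,m,k$ satisfy*

$$m\ln(3T)\le n/2500,\qquad k\ln(nT)\le n/2500 .$$

*For every method of width $T$ and depth $km$ there exist a nonempty set $V\subset B$ with $|V|\le k(mT+1)$ and a unit vector $g$ such that*

$$f_V(g)\le-\frac1{12\sqrt k},$$

*while $f_V(x)\ge0$ at every point $x$ that the method evaluates when it is applied to $f_V$.*

**Proof:** Apply Algorithm 1. The method is deterministic, so by Proposition 4 its run on $f_V$ coincides with its run against the oracle. The bound on $|V|$ follows from $|Y_j|\le mT+1$. It remains to find $g$.

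Put $S_0=0$ and

$$S_j=\sum_{l\le j}\ \sum_{y\in Y_l}\exp\Big(-\frac1k\big\langle y,\theta^{l+1}+\dots+\theta^j\big\rangle\Big)=\Phi_j(\theta^j)+|Y_j| .$$

If $y\in Y_l$ and $l<j$, then $P_j\theta^l=0$, and (14) gives $\|P_jy\|\le5\lambda$. Hence

$$\int e^{-\langle y,\theta\rangle/k}\,d\gamma_j(\theta)=\exp\Big(\frac{\|P_jy\|^2}{2k^2}\Big)\le\exp\Big(\frac{25\lambda^2}{2k^2}\Big).$$

Together with (13) this yields

$$S_j\le\kappa S_{j-1}+mT+1,\qquad\kappa=\Big(1-\frac1{2k}\Big)^{-1}\exp\Big(\frac{25\lambda^2}{2k^2}\Big)>1 .$$

Using $(1-1/(2k))^k\ge1/2$ and (9), we obtain

$$S_k\le\kappa^k\,k(mT+1)\le 2k(mT+1)\,e^{25\lambda^2/(2k)}\le(nT)^2e^{25\lambda^2/(2k)} .$$

Every term of $S_k$ obeys the same bound. Taking logarithms and using (8), we get for all $l$ and all $y\in Y_l$

$$\langle y,\theta^{l+1}+\dots+\theta^k\rangle\ge-2k\ln(nT)-12.5\lambda^2\ge-14.5\lambda^2\ge-0.01n. \tag{15}$$

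Let $\Theta=\theta^1+\dots+\theta^k$. The summands are nonzero and orthogonal, so $0<\|\Theta\|\le1.1\sqrt{kn}$. A vector $y\in Y_l$ lies in $E_l$ and is therefore orthogonal to $\theta^1,\dots,\theta^{l-1}$. By (12) and (14),

$$\langle y,\theta^l\rangle\ge\|\theta^l\|\big(\|\theta^l\|-0.1\sqrt n\big)\ge0.72n .$$

Adding (15), we find that $\langle y,\Theta\rangle\ge0.7n$.

By (14), every $v\in V$ is obtained by dividing such a vector $y$ by a positive number not exceeding $6M$. For $g=-\Theta/\|\Theta\|$ it follows that

$$\langle v,g\rangle\le-\frac{0.7n}{6\cdot1.2\sqrt n\cdot1.1\sqrt{kn}}\le-\frac1{12\sqrt k}\qquad\text{for all }v\in V. \qquad\square$$

**Remark 4** For polynomial $T$, both $m$ and $k$ can be of order $n/\ln n$. Finding one descent direction then takes at least $cn^2/\ln^2n$ rounds. This is so even though the function has polynomially many linear pieces and the distance from $0$ to $\partial f_V(0)$ is at least $n^{-1/2}$.

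**Remark 5** Theorem 1 extends to methods which, like the secant method in its exact form, also use subgradients. Suppose that a method has depth $R$, and that in at most $R_1$ rounds it also receives at each requested point a subgradient chosen by the oracle. End the current stage immediately after each such round. Propositions 2–4 remain valid for shorter stages. At a point $x$, return a vector of the updated set $V$ that attains $f_V(x)$. By the proof of Proposition 4, it is a subgradient of the final function. The conclusion of Theorem 1 therefore holds whenever $R_1+\lceil R/m\rceil\le k$.

## 6 A lower bound for minimization

Fix $n$ and $T$. We say that a pair $(R,\varepsilon)$ is *hard* if, for every method of width $T$ and depth $R$, there is $f\in\mathcal F_n$ with $f(0)=0$ such that $f(x)\ge f_*+\varepsilon$ at all evaluated points. The output of a method can be evaluated in one additional round. Therefore

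$$(R,\varepsilon')\text{ is hard and }\varepsilon'>\varepsilon\quad\Longrightarrow\quad D(n,T,\varepsilon)\ge R. \tag{16}$$

Theorem 1 states that $(km,\delta)$ is hard for $\delta=1/(12\sqrt k)$. To reach higher accuracy we repeat the construction on a smaller ball, as is done for first-order methods in [17].

**Proposition 5** *Let $m,k$ be as in Theorem 1, and put $\delta=1/(12\sqrt k)$ and $\rho=\delta/8$. If $(R,\varepsilon)$ is hard and $\varepsilon\le1$, then $(km+R,\rho^2\varepsilon)$ is hard.*

**Proof:** Take a method of depth $km+R$. Its first $km$ rounds, applied to

$$F(x)=\max\{f_V(x),\|x\|-1\},$$

can be simulated from values of $f_V$. Theorem 1 gives $V$ and $g$ such that $F(x)\ge\max\{0,\|x\|-1\}$ at all points of these rounds, and $F(z)\le-\delta/2=-4\rho$ at $z=g/2$.

For any $\tilde f\in\mathcal F_n$ with $\tilde f(0)=0$ define

$$\tilde F(x)=-2\rho+\rho^2\tilde f\Big(\frac{x-z}\rho\Big),\qquad f=\max\{F,\tilde F\}\in\mathcal F_n .$$

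For all $x$ we have

$$\tilde F(x)\le-2\rho+\rho\|x-z\|\le\rho\big(\|x\|-\tfrac32\big)\le\max\{0,\|x\|-1\}.$$

Thus $f(0)=0$, and the first $km$ rounds on $f$ coincide with those on $F$, whatever $\tilde f$ is. On the ball $z+\rho B\subset B$ we have $F\le-3\rho\le\tilde F$. Hence

$$f_*\le-2\rho+\rho^2\tilde f_*\le-2\rho. \tag{17}$$

The function $F$ is now fixed, so the remaining rounds define a method of width $T$ and depth $R$ for $\tilde f$. Choose $\tilde f$ by the hardness of $(R,\varepsilon)$. By (17), the points of these rounds satisfy

$$f(x)\ge\tilde F(x)\ge-2\rho+\rho^2(\tilde f_*+\varepsilon)\ge f_*+\rho^2\varepsilon .$$

The points of the first $km$ rounds satisfy $f(x)\ge0\ge f_*+2\rho\ge f_*+\rho^2\varepsilon$. □

**Theorem 2** *Under conditions (2),*

$$D(n,T,\varepsilon)\ \ge\ \frac{c\,n}{\ln(3T)}\ \min\left\{\frac1{\varepsilon^2},\ \frac{n}{\ln(nT)}\cdot\frac{\ln(n/\varepsilon)}{\ln n}\right\}.$$

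**Proof:** Put

$$m=\Big\lfloor\frac n{2500\ln(3T)}\Big\rfloor,\qquad k=\min\Big\{\Big\lfloor\frac1{169\,\varepsilon^2}\Big\rfloor,\ \Big\lfloor\frac n{2500\ln(nT)}\Big\rfloor\Big\}.$$

By (2), each of the three rounded quantities is at least 1, so rounding loses at most a factor 2. Since $\delta=1/(12\sqrt k)>\varepsilon$, Theorem 1 and (16) give $D(n,T,\varepsilon)\ge km$. If $\varepsilon\ge n^{-3}$, then $\ln(n/\varepsilon)\le4\ln n$ and the assertion follows.

Now let $\varepsilon<n^{-3}$. By (9), $\delta\ge\rho^2=1/(9216k)\ge n^{-2}$. Proposition 5 shows by induction that $(pkm,n^{-2p})$ is hard for every integer $p\ge1$. Take

$$p=\Big\lfloor\frac{\ln(1/\varepsilon)}{3\ln n}\Big\rfloor\ge\frac{\ln(1/\varepsilon)}{6\ln n}\ge\frac{\ln(n/\varepsilon)}{8\ln n}.$$

Then $n^{-2p}\ge\varepsilon^{2/3}>\varepsilon$, and (16) gives $D(n,T,\varepsilon)\ge pkm$. □

**Remark 6** For $\varepsilon=n^{-1/2}$ the bound is $cn^2/(\ln(3T)\ln(nT))$. The case $T=1$ gives a nearly quadratic bound on the number of evaluations, which was first obtained in [13].

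**Remark 7** Suppose that a method of width $T$ and depth $R$ uses $b$ random bits and succeeds on every $f\in\mathcal F_n$ with positive probability. Run it for all $2^b$ seeds in parallel and compare the outputs in one more round. This shows that $R+1\ge D(n,2^bT,\varepsilon)$. Thus, for polynomial $T$, the nearly quadratic bound survives polylogarithmically many random bits.

## 7 Approximation of subgradients

In this section we give upper bounds and determine, up to a logarithm, how many rounds one approximate subgradient takes.

**Definition 3** *Let $0<\tau\le1$. A vector $s$ is a $\tau$-approximate subgradient of $f\in\mathcal F_n$ at $x$ if*

$$f(u)\ge f(x)+\langle s,u-x\rangle-\tau\qquad\text{whenever }\|u-x\|\le2 .$$

**Remark 8** Such a vector satisfies $\|s\|\le1+\tau/2\le2$. A sufficient condition is that $\|s-v\|\le\tau/4$ for some $v\in\partial f(z)$ with $\|z-x\|\le\tau/4$. Indeed, in this case $f(u)\ge f(z)+\langle v,u-z\rangle\ge f(x)+\langle v,u-x\rangle-\tau/2$.

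The following procedure is an adaptive form of the staircase in [5, Section 7]. The use of successive one-dimensional searches to obtain a cut goes back to [20]. Let $e_1,\dots,e_n$ be the coordinate vectors, and put

$$\omega_i(z,h)=\frac{f(z+he_i)-2f(z)+f(z-he_i)}h\in[0,2].$$

This is the difference between the forward and backward secant slopes. Let $\ell=\lceil\log_2(12\sqrt n/\tau)\rceil$ and $\eta=2^{-\ell}$.

**Algorithm 2** Computation of an approximate subgradient at $x$.

*Step 1.* Set $z=x$, $h=\tau/4$ and $i=1$.

*Step 2.* Repeat the following $\ell$ times. Evaluate $f$ at $z+jhe_i/2$ for $j=-2,\dots,2$. Among the points $z-he_i/2$, $z$, $z+he_i/2$, take the first one that minimizes $\omega_i(\cdot,h/2)$. Replace $z$ by this point and $h$ by $h/2$.

*Step 3.* Set $s_i=[f(z+he_i)-f(z-he_i)]/(2h)$, using values already computed. If $i=n$, stop. Otherwise replace $h$ by $\eta h$, increase $i$ by one and go to Step 2.

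**Proposition 6** *For every $f\in\mathcal F_n$, Algorithm 2 returns a $\tau$-approximate subgradient at $x$. It can be executed with width $T$ in at most $C\big(1+n\ln(2n/\tau)/\ln(3T)\big)$ rounds.*

**Proof:** Direct expansion gives

$$\omega_i\big(z-\tfrac h2e_i,\tfrac h2\big)+2\,\omega_i\big(z,\tfrac h2\big)+\omega_i\big(z+\tfrac h2e_i,\tfrac h2\big)=2\,\omega_i(z,h).$$

Each repetition in Step 2 therefore reduces $\omega_i(z,h)$ at least by half. In Step 3 we have $\omega_i(z,h)\le2\eta$.

From any moment on, the total displacement of $z$ is at most the current value of $h$. So the final point $\bar z$ satisfies $\|\bar z-x\|\le\tau/4$. It also satisfies $\|\bar z-z\|\le\eta h$ for the pair $z,h$ that defines $s_i$. For $v\in\partial f(\bar z)$ we get

$$v_i\le\frac{f(\bar z+he_i)-f(\bar z)}h\le\frac{f(z+he_i)-f(z)}h+2\eta\le s_i+3\eta .$$

In the same way $v_i\ge s_i-3\eta$. Thus $\|s-v\|\le3\eta\sqrt n\le\tau/4$, and Remark 8 applies.

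The evaluated points depend on $f$ only through $n\ell$ successive choices among three alternatives. Hence the next $j$ repetitions can use at most $5(3^j-1)/2$ points in all, and these points are known in advance. If $T\ge5$, one round covers $j=\lfloor\log_3(1+2T/5)\rfloor\ge c\ln(3T)$ repetitions. If $T<5$, then $5n\ell$ rounds suffice. □

**Proposition 7** *Let $f\in\mathcal F_n$ and $0<\varepsilon\le1$. A point $\hat x\in B$ with $f(\hat x)\le f_*+\varepsilon$ can be computed from $J=\lceil8\varepsilon^{-2}\rceil$ successive $(\varepsilon/4)$-approximate subgradients at points of $B$.*

**Proof:** We use the projected subgradient method. Put $x^1=0$ and $\alpha=\varepsilon/4$. Let $x^{j+1}$ be the projection of $x^j-\alpha s^j$ onto $B$, where $s^j$ is the approximate subgradient at $x^j$. For a minimizer $x^*$ of $f$ on $B$,

$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-2\alpha\big(f(x^j)-f_*-\varepsilon/4\big)+4\alpha^2 .$$

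Sum over $j$, and let $\hat x$ be the mean of $x^1,\dots,x^J$. Then $f(\hat x)-f_*\le1/(2\alpha J)+2\alpha+\varepsilon/4\le\varepsilon$. □

**Corollary 2** *Suppose that a deterministic procedure uses $q$ rounds of at most $T$ values and returns a $(1/52)$-approximate subgradient for every piecewise linear $f\in\mathcal F_n$ and every $x\in B$. If $n\ge3$ and $\ln(nT)\le n/2500$, then $q\ge cn/\ln(3T)$. In particular, for all large $n$, a procedure with one round needs $T\ge e^{cn}$.*

**Proof:** Take $k=1$ and the largest admissible $m$ in Theorem 1. The functions of that theorem satisfy $f_*\le-1/12$. By Proposition 7 with $\varepsilon=1/13$, a point with a negative value is found in $1352q$ rounds, and it can be evaluated in one more. Hence $1352q\ge m$. If $q=1$, then either this inequality applies or $\ln(nT)>n/2500$. In both cases $T\ge e^{cn}$ for large $n$. □

**Remark 9** Consequently, in high dimension the step parameters in the scheme of [5, Section 7] cannot be chosen to work for all convex piecewise linear functions in $\mathcal F_n$. No other fixed stencil of subexponential size works either, however its values are combined.

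We can now state the complete result.

**Theorem 3** *Assume (2), and put $N=n\min\{\varepsilon^{-2},n\ln(1/\varepsilon)\}$. Then*

$$\frac{cN}{\ln^3(nT)}\le D(n,T,\varepsilon)\le D(n,1,\varepsilon)\le CN\ln n .$$

*If in addition $\varepsilon^2\ge\ln(nT)/n$, then*

$$\frac{c\,n}{\varepsilon^2\ln(3T)}\le D(n,T,\varepsilon)\le\frac{C\,n\ln n}{\varepsilon^2\ln(3T)} .$$

**Proof:** Both lower bounds follow from Theorem 2. Propositions 6 and 7 give

$$D(n,T,\varepsilon)\le\frac{Cn\ln(n/\varepsilon)}{\varepsilon^2\ln(3T)}. \tag{18}$$

If $\varepsilon\ge1/n$, then $\ln(n/\varepsilon)\le2\ln n$. This proves the second upper bound.

For the first upper bound, suppose that $\varepsilon^{-2}\le n\ln(1/\varepsilon)$. Then $\varepsilon\ge1/n$, and (18) with $T=1$ suffices. In the opposite case we use Protasov's method [20]. For a continuous convex function on a convex body in $\mathbb R^n$, it attains an error of at most $\varepsilon'(\max f-\min f)$, where $\varepsilon'\le1/2$, with $O(n^2\ln(n+1)\ln(1/\varepsilon'))$ deterministic evaluations. Apply it on $B$ with $\varepsilon'=\varepsilon/2$. □

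**Remark 10** Randomization removes the factor $n$, by an observation used in [15]. Choose $z$ uniformly from a cube of side $\sigma$ centred at $x$. The integral of $\omega_i(\cdot,h)$ over any segment parallel to $e_i$ telescopes and is at most $2h$. So $\omega_i(z,h)$ has mean at most $2h/\sigma$. The vector of central differences at $z$ lies within $\frac12\sum_i\omega_i(z,h)$ of every subgradient at $z$. Taking first $\sigma$ and then $h$ small, we obtain a $\tau$-approximate subgradient in one round, with probability as close to 1 as desired. Proposition 7 or the centre of gravity method [17] then solves Problem (1), with high probability, in $O(N/n)$ rounds of width $2n+1$.

## 8 Conclusions

We have determined, up to polylogarithmic factors, the number of rounds that deterministic methods need to minimize a convex Lipschitz function on a Euclidean ball from polynomially many function values per round. Up to such factors, it equals the number of evaluations needed by a sequential method. At accuracy $n^{-1/2}$ it is nearly $n^2$, and the same lower bound holds for finding a single descent direction. A deterministic finite-difference stencil can be evaluated in parallel, but in the nonsmooth worst case it cannot take the place of a subgradient. A randomly shifted stencil can.

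The results are worst-case statements for large $n$ and do not address the behaviour of such methods on particular problems. The exact powers of the logarithms remain open. So does the dependence on $T$ at high accuracy when $\ln T$ grows like a power of $n$, where our upper and lower bounds differ by a polynomial factor.
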